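# Making a black-box quantum measurement coherent with one eigenstate per outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black box performs an unknown $k$-outcome measurement $\{M_j\}$ and returns the outcome and the post-measurement state. How many uses of it are needed to apply the isometry $\sum_j|j\rangle\otimes M_j$, which keeps the outcomes in superposition? We answer this question when, for each outcome, we hold one copy of a state that gives this outcome with certainty and is left unchanged. For projective measurements, the post-measurement states are such states. In the worst case over the dimension, error $\eta$ costs $(k-1)(\log_2\log_2(1/\eta)\pm O(1))$ queries for projective measurements, and $\Theta(k\log(1/\eta))$ queries for general ones. It costs $\Theta(\log(1/\eta))$ queries for two-outcome projective measurements whose outcome is withheld. Without such states, $\Omega(1/\eta)$ queries are needed. As a consequence, for projective measurements with a fixed number of outcomes, each of constant relative rank, distances can be estimated to precision $\epsilon$ with $O(\epsilon^{-1}\log\log\epsilon^{-1})$ queries in any dimension. Also, given one marked item, a faulty oracle with known failure rate at most $1/2$ simulates $q$ perfect queries with $O(q\log q)$ uses.

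## I. Introduction

Wang [1] introduced property testing of quantum measurements. In his model a device measures a system of our choice and returns the outcome together with the collapsed state. His testers apply the device to halves of maximally entangled states and then analyze the post-measurement states. Their costs range from $\epsilon^{-2}$ to $\epsilon^{-12}$ in the proximity parameter $\epsilon$. For a unitary black box, amplitude amplification [2] would reduce such costs. A measuring device seems to rule this out, because every use leaves a classical record.

There is another way to use these post-measurement states. If the measurement is projective, each of them makes the device report a known outcome, and it survives the measurement. We call such a state an *anchor*. By feeding the device a superposition of anchors and a real input, we can shape its record. This suggests a question: can one anchor per outcome hide the real input so well that the device does not collapse it, and at what cost?

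The closest earlier results have polynomial overhead. Zeno-type interrogation [3], which in effect has an anchor for "no click" only, reaches error $\eta$ with $O(1/\eta)$ uses of a detector. In the related bomb query model, Lin and Lin [4] showed that query complexity is squared. A two-outcome projective measurement with its outcome withheld is the same channel as an oracle that silently fails half of the time. Regev and Schiff [5] proved that such an oracle gives no speed-up for search. Lolck, Mančinska and Paraashar [6] simulated $q$ perfect Boolean queries with $O(q^3\log q)$ faulty ones.

Other recent work concerns different models. Shen and Choi [7] distill Boolean oracles under local noise, using weak queries that are hidden from the noise. Parallel queries to a channel can simulate parallel queries to a *random* dilation of it [8, 9], but this cannot be done efficiently for sequential queries to general channels [10]. Post-measurement states are known to help in learning and discriminating measurements [11, 12]. To our knowledge, the cost of making a measurement coherent with anchors has not been studied.

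We determine this cost in three settings. In each, one anchor per outcome is supplied and returned intact, $\eta$ is small, and the cost is the worst case over the dimension.

1. For projective measurements with $k$ outcomes, it is $(k-1)(\log_2\log_2(1/\eta)\pm O(1))$, with an absolute constant in the $O(1)$.
2. For arbitrary $k$-outcome measurements that have anchors, it is $\Theta(k\log(1/\eta))$.
3. For two-outcome projective measurements with the outcome withheld, it is $\Theta(\log(1/\eta))$.

Without anchors the cost is $\Omega(1/\eta)$, already for two-outcome projective measurements. The first result gives nearly linear dependence on $1/\epsilon$ for four problems of [1], when the measurements are projective, $k$ is fixed and no outcome is rare. The third shows that the obstruction of [5] concerns only the first marked item: once one is known, the bound of [6] improves to $O(q\log q)$.

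Section II sets up the model. Sections III and IV give the algorithms for general and projective measurements, and Sec. V proves the matching lower bounds. Section VI treats withheld outcomes, and Sec. VII gives the applications to testing. Section VIII lists open problems.

## II. Preliminaries

### A. Measurements and anchors

Throughout, $k\ge2$, $[k]=\{1,\dots,k\}$, $0<\eta,\epsilon\le1/4$, and $\log$ has base 2.

A measurement on a $D$-dimensional space $\mathcal H$ is a family $M=\{M_j\}_{j\in[k]}$ with $\sum_jM_j^\dagger M_j=I$. It is *projective* if every $M_j$ is an orthogonal projection. A query on $|\psi\rangle$ returns $j$ and the normalized state $M_j|\psi\rangle$, with probability $\|M_j|\psi\rangle\|^2$. Between queries an algorithm may apply any operation, depending on the earlier outcomes.

An *anchor* for $j$ is a unit vector $|u_j\rangle\in\mathcal H\otimes\mathcal H$ with
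$$(M_j\otimes I)|u_j\rangle=|u_j\rangle .$$
Completeness then gives $(M_i\otimes I)|u_j\rangle=0$ for $i\ne j$. The device determines each $M_j$ only up to a phase, and the anchors fix these phases.

Let $|\Phi\rangle=D^{-1/2}\sum_i|i\rangle|i\rangle$. If $M$ is projective, a query on half of $|\Phi\rangle$ gives outcome $j$ with probability $\operatorname{rank}(M_j)/D$, and the post-measurement state is an anchor for $j$.

### B. Coherent simulation

Define the isometry
$$V_M=\sum_{j\in[k]}|j\rangle\otimes M_j .$$
An algorithm *$\eta$-simulates* $V_M$ if, on every input, possibly entangled with a reference, its output is within trace distance $\eta$ of the output of $V_M$. It receives one copy of each anchor, but no description of the anchors or of $M$.

Let $T_{\rm all}(k,\eta)$ be the least $T$ such that, for every $D$, some algorithm with at most $T$ queries $\eta$-simulates $V_M$ for all $k$-outcome measurements with anchors and all choices of anchors. Define $T_{\rm proj}(k,\eta)$ in the same way for projective measurements.

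### C. Useful tools

The first tool adapts Kitaev's method of controlling a black box with an eigenvector [13]. Take a control register with basis $|0\rangle,|1\rangle,\dots,|k\rangle$.

**Lemma 1.** *One query implements the measurement*
$$\hat M_j=|0\rangle\langle0|\otimes M_j+|j\rangle\langle j|\otimes I,\qquad j\in[k],$$
*on the control and the system. The anchors remain unchanged and unentangled with everything else.*

*Proof.* If the control is $|i\rangle$ with $i\ge1$, swap the system with the first half of $|u_i\rangle$. Query the device on the system register, and undo the controlled swap. On outcome $j$, the branch with control $0$ is acted on by $M_j$. The branch with control $i\ge1$ is multiplied by $\delta_{ij}$. ∎

We call this a *padded query*. If $M$ is projective and the system lies in the range of $M_x$, a padded query acts on the control alone, through the projections
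$$Q^x_j=|j\rangle\langle j|+\delta_{jx}|0\rangle\langle0| . \tag{1}$$

The second tool is the fact that two families of vectors with the same Gram matrix are related by a unitary, after ancillas are added. Designing query algorithms through Gram matrices goes back to [14]. We will also analyze each algorithm from a slightly perturbed initial state and count the perturbation as error, in the spirit of [15].

## III. Simulating General Measurements

Suppose a small branch of the superposition already holds the outcome $i$ coherently. We let this branch feed the device anchors *other than* $i$. The resulting deficit of outcome $i$ cancels the excess caused by a real query in another branch. The record is then uniformly random, while the branch that holds the outcome grows.

**Theorem 1.** $T_{\rm all}(k,\eta)\le\lceil2k\ln(1/\eta)\rceil$.

*Proof.* Use a flag register with basis $|\bot\rangle,|1\rangle,\dots,|k\rangle$. Put $T=\lceil2k\ln(1/\eta)\rceil$, $\beta_n=(1-1/k)^{T-n}$ and $w_n=\beta_n/(k-1)$. Then $\beta_{n+1}=\beta_n+w_n=kw_n$.

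> **Algorithm 1.** Set the flag to $|\bot\rangle$. For $n=0,\dots,T-1$:
>
> 1. Create the control by the isometry
> $$|\bot\rangle\mapsto\frac{\sqrt{w_n}\,|0\rangle+\sqrt{(1-\beta_{n+1})/k}\,\sum_{j\in[k]}|j\rangle}{\sqrt{1-\beta_n}}\,|\bot\rangle,\qquad |i\rangle\mapsto\frac1{\sqrt{k-1}}\sum_{j\in[k]\setminus\{i\}}|j\rangle|i\rangle .$$
> 2. Make a padded query. Let $j$ be the outcome.
> 3. Remove the control by relabeling $|0\rangle|\bot\rangle\mapsto|j\rangle$, $\;|j\rangle|\bot\rangle\mapsto|\bot\rangle$, and $|j\rangle|i\rangle\mapsto|i\rangle$ for $i\ne j$.

Let $S_\beta=\sqrt{1-\beta}\,|\bot\rangle\otimes I+\sqrt\beta\,V_M$. On outcome $j$, round $n$ turns $S_{\beta_n}$ into
$$\sqrt{\frac{1-\beta_{n+1}}k}\,|\bot\rangle\otimes I+\sqrt{w_n}\,|j\rangle\otimes M_j+\sqrt{\frac{\beta_n}{k-1}}\sum_{i\ne j}|i\rangle\otimes M_i=\frac{S_{\beta_{n+1}}}{\sqrt k}.$$
Hence the $T$ rounds map $S_{\beta_0}|\psi\rangle$ exactly to $S_1|\psi\rangle=V_M|\psi\rangle$. The actual initial state $|\bot\rangle|\psi\rangle$ has trace distance $\sqrt{\beta_0}\le e^{-T/(2k)}\le\eta$ from $S_{\beta_0}|\psi\rangle$. ∎

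## IV. Simulating Projective Measurements

### A. The isometry

For a projective measurement the cancellation can come from interference, which is linear in the amplitude of the small branch. An amplitude $s$ then hides a real query of *probability* of order $s$. This lets one query replace $s$ by about $\sqrt s$.

For $c\in[0,1)^k$ define
$$s_x=\sqrt{1-c_x^2},\qquad|\phi_x\rangle=c_x|\bot\rangle+s_x|x\rangle,\qquad W_c=\sum_{x\in[k]}|\phi_x\rangle\otimes M_x .$$
Thus $W_0=V_M$. Let $|b_x\rangle$ be the projection of $|\bot\rangle$ onto $\operatorname{span}\{|\phi_y\rangle:y\ne x\}$, and let $\sigma_x=\||\bot\rangle-|b_x\rangle\|$. Set
$$c'_x=\min\Big\{\max\{c_x-s_x,0\},\ \frac{c_x}{1+\sigma_x}\Big\}. \tag{2}$$
To *update* the label $j$ means to replace $c_j$ by $c'_j$. Write $c^{(j)}$ for the resulting vector.

**Lemma 2.** *Let $M$ be projective and $c\ne0$. There is a probability distribution $\pi$ supported on $\{j:c_j>0\}$, and a one-query procedure that on outcome $j$ turns $W_c$ into $\sqrt{\pi_j}\,W_{c^{(j)}}$. Both depend only on $c$.*

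*Proof.* If $c_x>0$, then $c'_x<c_x$, and we put $\pi_x=wc_x/(2(c_x-c'_x))$. Otherwise put $\pi_x=0$. Choose $w>0$ so that $\sum_x\pi_x=1$. For every $x$ we then have
$$\pi_x(c_x-c'_x)=wc_x/2. \tag{3}$$
Whichever term attains the minimum in (2), the number $r_x=s_x^2+c_x'^2\sigma_x^2-(c_x-c'_x)^2$ is nonnegative. Let $|d_x\rangle=c'_x|b_x\rangle+\sqrt{r_x}\,|x\rangle$. Since $\langle x|b_x\rangle=0$ and $\langle b_x|b_x\rangle=1-\sigma_x^2$,
$$\langle d_x|d_x\rangle=1-2c_x(c_x-c'_x),\qquad\langle d_x|\phi_y\rangle=c'_xc_y\quad(y\ne x).$$
By (3), it follows that $wc_x^2+\pi_x\langle d_x|d_x\rangle=\pi_x$. So the following vectors on the control and the flag have norm one:
$$|\xi_x\rangle=\sqrt w\,c_x|0\rangle|\bot\rangle+\sqrt{\pi_x}\,|x\rangle|d_x\rangle+\sum_{j\in[k]\setminus\{x\}}\sqrt{\pi_j}\,|j\rangle|\phi_x\rangle .$$
For $x\ne y$, Eq. (3) gives
$$\langle\xi_x|\xi_y\rangle=wc_xc_y+\pi_xc'_xc_y+\pi_yc_xc'_y+(1-\pi_x-\pi_y)c_xc_y=c_xc_y=\langle\phi_x|\phi_y\rangle .$$
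Hence an isometry maps each $|\phi_x\rangle$ to $|\xi_x\rangle$. Apply it and make a padded query. By (1), outcome $j$ leaves $\sum_xQ^x_j|\xi_x\rangle\otimes M_x$, where
$$Q^j_j|\xi_j\rangle=\sqrt w\,c_j|0\rangle|\bot\rangle+\sqrt{\pi_j}\,|j\rangle|d_j\rangle,\qquad Q^x_j|\xi_x\rangle=\sqrt{\pi_j}\,|j\rangle|\phi_x\rangle\quad(x\ne j).$$
These vectors all have squared norm $\pi_j$. Their inner products are $\pi_jc'_jc_x$ for a pair $j,x$, and $\pi_jc_xc_y$ for a pair not containing $j$. So a unitary maps them to $\sqrt{\pi_j}$ times the vectors $|\phi_x\rangle$ that belong to $c^{(j)}$. ∎

We cannot choose which label is updated. The next lemma bounds the number of updates for every order.

**Lemma 3.** *Let $L=\log\log(1/\eta)$, and start from $s_x=\eta$ for all $x$. Every sequence of updates of labels with $c_j>0$ has length at most $(k-1)L+6k$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** $T_{\rm proj}(k,\eta)\le(k-1)\log\log(1/\eta)+6k$.

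*Proof.* Run the following algorithm.

> **Algorithm 2.** Set the flag to $|\bot\rangle$ and put $c_x=\sqrt{1-\eta^2}$ for all $x$. While $c\ne0$, run the procedure of Lemma 2 and update the label that it returns. If a label with $c_j=0$ is returned, stop with an arbitrary output.

By Lemma 3 this makes at most $(k-1)L+6k$ queries. By Lemma 2, if it were started in $W_c|\psi\rangle$, it would end in $V_M|\psi\rangle$ with certainty. The actual initial state $|\bot\rangle|\psi\rangle$ has overlap $\sqrt{1-\eta^2}$ with $W_c|\psi\rangle$, so the error is at most $\eta$. ∎

Apart from the controlled swaps, Algorithms 1 and 2 act only on registers of dimension $O(k^2)$.

### B. Unitary calls

Amplitude amplification also needs inverses, so we must be able to erase the outcome.

**Lemma 4.** *For projective $M$ with anchors supplied, $V_M|\psi\rangle$ can be turned into $|\psi\rangle$ exactly, with $k(k-1)$ queries on average.*

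*Proof.* Let $a=1/(k^2-k+1)$. Take unit vectors $|e_1\rangle,\dots,|e_k\rangle$ with pairwise inner products $-1/(k-1)$. With $|{\rm done}\rangle$ a new orthogonal direction, the map
$$|x\rangle\mapsto\sqrt a\,|{\rm done}\rangle+\sqrt{\frac{1-a}k}\Big(|0\rangle|e_x\rangle+\sum_{j\in[k]\setminus\{x\}}|j\rangle|x\rangle\Big)$$
is an isometry, because $1-a=k(k-1)a$. Apply it and test for $|{\rm done}\rangle$. The test succeeds with probability $a$ and leaves $\sum_xM_x|\psi\rangle=|\psi\rangle$.

Otherwise make a padded query. On outcome $j$, the vector attached to $M_x|\psi\rangle$ is a common multiple of $|0\rangle|e_j\rangle$ if $x=j$, and of $|j\rangle|x\rangle$ if $x\ne j$. Relabeling these orthonormal vectors restores $V_M|\psi\rangle$, and we try again. The mean number of queries is $1/a-1$. ∎

A *coherent call* to a projective $M$ is a unitary $U=\sum_jA_j\otimes M_j$, where the $A_j$ are known unitaries on another register. Inverses and controlled versions of coherent calls are again coherent calls.

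**Corollary 1.** *Given anchors, an algorithm that makes $q\ge4$ coherent calls to a projective measurement can be simulated to any constant error $\delta$ with $O(qk(k+\log\log q))$ queries.*

*Proof.* For each call, run Algorithm 2 with $\eta=\delta/(2q)$, apply $A_j$ controlled on the flag, and erase the flag by Lemma 4. Consider the ideal run, in which each use of Algorithm 2 starts from $W_c|\psi\rangle$. This run is exact. Cutting it off at $2/\delta$ times its expected number of queries causes error at most $\delta/2$. The actual run with the same cutoff differs from it by at most $q\eta=\delta/2$. ∎

## V. Proving Optimality

Let $\mathcal H$ have an orthonormal basis consisting of $|u_1\rangle,\dots,|u_k\rangle$ and $D-k$ further vectors $|z\rangle$. Define
$$M^\circ_j=|u_j\rangle\langle u_j|+\delta_{j1}\sum_z|z\rangle\langle z| .$$
For a given $z$, put $Z=|z\rangle\langle z|$ and $\Pi_j=M_j^\circ(I-Z)$, and define
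$$M^{x,\theta}_j=\Pi_j+\delta_{jx}e^{i\theta}Z,\qquad x\in[k],\ \theta\in[0,2\pi).$$
All these measurements have the same known anchors $|u_j\rangle$, where we omit a fixed second tensor factor. Those with $\theta=0$ are projective. In the *projective case* we use only $\theta=0$. In the *general case* we use all $\theta$.

Fix an $\eta$-simulation that makes exactly $T$ queries, with $D-k\ge4T^2/\eta$. Purify it, so that it applies isometries controlled by the *transcript* of outcomes and discards registers only at the end. First we show that the transcript must hide $x$.

**Lemma 5.** *There are $z$ and a distribution $\mu$ on $[k]^T$ with the following property. For all $x$ and all allowed $\theta$, the transcript distribution on input $|z\rangle$ with device $M^{x,\theta}$ is within $\ell_1$-distance $\lambda=14\sqrt\eta$ of $\mu$.*

*Proof.* See Appendix B. ∎

Fix this $z$ and the input $|z\rangle$. Let $\rho^x_n$ be the joint state of the classical transcript and the algorithm after $n$ queries to $M^{x,\theta}$. In the general case, average this state over uniform $\theta$.

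We compare these states with the *null run*, in which each query applies the incomplete family $\{\Pi_j\}$. Let $\omega_n$ be its subnormalized state, and put
$$\kappa_n=1-\operatorname{tr}\omega_n,\qquad\tau_n=\frac1k\sum_x\|\rho^x_n-\omega_n\|_1 .$$
The lost weight $\kappa_n$ is nondecreasing, and $\kappa_0=0$. The next lemma says that real queries can be hidden only to the extent that the algorithm already knows $x$. It also limits what they reveal to the algorithm.

**Lemma 6.**

(a) *If $0\le m<k$ and $n+m\le T$, then $\kappa_{n+m}\le\frac k{k-m}(\tau_n+\lambda)$.*

(b) *In the general case, $\tau_n=\kappa_n$.*

(c) *In the projective case, $\tau_n\le\kappa_n+4\sum_{i=1}^n\sqrt{(\kappa_i-\kappa_{i-1})/k}$.*

(d) *$\tau_T\ge1/4$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *For all $k\ge2$ and $0<\eta\le1/4$,*
$$T_{\rm all}(k,\eta)\ge\lfloor k/2\rfloor\big(\tfrac12\log(1/\eta)-8\big),\qquad T_{\rm proj}(k,\eta)\ge(k-1)\big(\log\log(1/\eta)-8\big).$$

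*Proof.* In the general case, (a) and (b) show that $\kappa_n+2\lambda$ at most doubles within $m=\lfloor k/2\rfloor$ queries. With (d), this gives $1/4\le2^{\lceil T/m\rceil+1}\lambda$. Hence $T/m\ge\log(1/(224\sqrt\eta))$, which implies the first bound.

In the projective case we may assume $L=\log\log(1/\eta)>8$. Put
$$y_n=\lambda+\kappa_n+4\sum_{i=1}^n\sqrt{(\kappa_i-\kappa_{i-1})/k},$$
so that $\tau_n+\lambda\le y_n$ by (c). For $r\ge1$ let $m_r=k-\lceil k2^{-r}\rceil$.

Suppose $y_n\le1$, $m\le m_r$ and $n+m\le T$. Then (a) gives $\kappa_{n+m}\le2^ry_n$. The Cauchy–Schwarz inequality and $m<k$ now give
$$y_{n+m}\le y_n+\kappa_{n+m}+4\sqrt{\kappa_{n+m}}\le y_n+5\sqrt{\kappa_{n+m}}\le6\sqrt{2^ry_n}. \tag{4}$$
Let $\gamma_r=2^{r+8-2^r}$. Then $6\sqrt{2^r\gamma_r}\le\gamma_{r-1}$, and $\gamma_r\le1/16$ for $r\ge4$. For $R=\lfloor L\rfloor-2$ we have
$$y_0=\lambda\le\eta^{1/4}\le2^{-2^R}\le\gamma_R .$$
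Apply (4) to consecutive blocks of $m_R,m_{R-1},\dots,m_5$ queries. Throughout these blocks $y_n\le1/16$. By (d), the algorithm cannot end within them. Since $m_r\ge k-1-k2^{-r}$,
$$T>\sum_{r=5}^Rm_r\ge(k-1)(R-4)-\frac k{16}\ge(k-1)(L-8).\qquad∎$$

By Theorems 1 and 2, a dimension polynomial in $k$ and $1/\eta$ suffices for these lower bounds.

## VI. Simulating Measurements with Withheld Outcomes

Now let $M=\{M_1,M_2\}$ be projective, and suppose that a query applies only the channel
$$\rho\mapsto M_1\rho M_1+M_2\rho M_2=\tfrac12\rho+\tfrac12O\rho O,\qquad O=M_1-M_2 . \tag{5}$$
Padded queries are still available, but their outcomes go to an environment that we cannot read. We will keep this environment maximally mixed, whichever eigenspace the input is in. Progress is measured by $h(g)=g^2/(1-g^2)$.

**Lemma 7.** *For $0\le g<1$ put $w=g(1-g)/2$ and $v=g(1+g)/2$. The singular values $g_\pm$ of $K(g)=\begin{pmatrix}v&2w\\0&v\end{pmatrix}$ are less than 1, and*
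$$\tfrac12\big(h(g_+)+h(g_-)\big)\le\tfrac34h(g).$$

*Proof.* See Appendix D. ∎

**Theorem 4.** *Given both anchors, $\lceil14\ln(3/\eta)\rceil$ uses of the channel (5) suffice to $\eta$-simulate $V_M$. For $D\ge3$, at least $\log(1/\eta)-1$ uses are necessary.*

*Proof.* With $g,w,v$ as in Lemma 7, we have $v^2\le g^2\le1-2w$. So there are unit vectors $|f_1\rangle,|f_2\rangle$ with inner product $v/\sqrt{1-2w}$. For $x\in\{1,2\}$ define
$$|\xi_x(g)\rangle=\sqrt w\,|0\rangle|\bot\rangle+\Big(\sqrt{\tfrac12-w}\,|x\rangle+\sqrt{\tfrac12}\,|3-x\rangle\Big)|f_x\rangle .$$
From (1) we obtain
$$\langle\xi_1|\xi_2\rangle=g,\qquad\|Q^x_j|\xi_x\rangle\|^2=\tfrac12,\qquad2\langle\xi_1|Q^1_iQ^2_j|\xi_2\rangle=K(g)_{ij}. \tag{6}$$

We maintain the following form after $n$ queries. The state, including the environment $E$, is $\sum_x|\Psi_x\rangle\otimes M_x|\psi\rangle$, where
$$|\Psi_x\rangle=2^{-n/2}\sum_{t\in[2]^n}B_x|t\rangle\otimes|t\rangle_E$$
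and $B_1,B_2$ are known isometries into the workspace. Take a singular value decomposition $B_1^\dagger B_2=\sum_lg_l|a_{1l}\rangle\langle a_{2l}|$.

Put $\delta=\eta/3$. For $n=0$, let $|\Psi_1\rangle=|\bot\rangle$, and let $|\Psi_2\rangle$ have overlap $\sqrt{1-\delta^2}$ with it. This state is within trace distance $\delta$ of the actual initial state $|\bot\rangle|\psi\rangle$.

> **Algorithm 3 (one round).** Map $B_x|a_{xl}\rangle\mapsto|\xi_x(g_l)\rangle|l\rangle$ for all $x$ and $l$. Then make a padded query.

By (6) this map preserves inner products. After the query the state has the same form, with
$$B'_x\big(|a_{xl}\rangle|j\rangle\big)=\sqrt2\,Q^x_j|\xi_x(g_l)\rangle|l\rangle .$$
Again by (6), the $B'_x$ are isometries, and in these bases $B_1'^\dagger B'_2=\bigoplus_lK(g_l)$. By Lemma 7, each round multiplies the mean of $h(g_l)$ by at most $3/4$. This mean starts below $\delta^{-2}$. So after $T=\lceil14\ln(1/\delta)\rceil$ rounds, the mean of $g_l^2$ is at most $\delta^2$.

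To finish, define
$$\tilde B_2|a_{2l}\rangle=\big(B_2|a_{2l}\rangle-g_lB_1|a_{1l}\rangle\big)\big/\sqrt{1-g_l^2}.$$
This is an isometry whose range is orthogonal to that of $B_1$. Moreover, $2^{-T}\operatorname{tr}(\tilde B_2^\dagger B_2)$ is the mean of $\sqrt{1-g_l^2}$, which is at least $1-\delta^2$.

Apply the map $B_1|t\rangle\mapsto|1\rangle|t\rangle$, $\tilde B_2|t\rangle\mapsto|2\rangle|t\rangle$. The result has overlap at least $1-\delta^2$ with $V_M|\psi\rangle\otimes2^{-T/2}\sum_t|t\rangle|t\rangle_E$. After we discard the $t$ register, the total error is at most $\delta+\sqrt2\,\delta\le\eta$.

For the lower bound, take two measurements with the same anchors that assign different outcomes to some vector $|z\rangle$. By (5), all $T$ queries act as the identity with probability $2^{-T}$. In that event the output on $|z\rangle$ is the same for both measurements, so its label is wrong with probability at least $1/2$ for one of them. Thus $\eta\ge2^{-T-1}$. ∎

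For two outcomes, a coherent call $U$ can be built from $V_M$ alone. Apply $V_M$ and the controlled $A_j$, and measure the flag in the basis $(|1\rangle\pm|2\rangle)/\sqrt2$. This applies $U$ or $OU$, each with probability $1/2$, and we know which. In the second case, repeat with $A_j=I$ until a second factor $O$ has been applied. This takes two uses of $V_M$ on average.

**Corollary 2.** *Let $f:[n]\to\{0,1\}$. Suppose that each query to $O_f:|z,b\rangle\mapsto|z,b\oplus f(z)\rangle$ is silently and independently replaced by the identity, with a known probability at most $1/2$. If some $z_0$ with $f(z_0)=1$ is known, every algorithm with $q\ge2$ perfect queries can be simulated to any constant error with $O(q\log q)$ faulty queries.*

*Proof.* As in [6], skip queries at random to raise the failure probability to $1/2$. This gives the channel (5) with $O=O_f$. The states $|z_0\rangle|\pm\rangle$ are anchors, and $O_f$ is a coherent call. Use Theorem 4 with $\eta=\Theta(1/q)$, and cut off after $O(q)$ uses of $V_M$. ∎

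In particular, a second marked item can be found with $O(\sqrt n\log n)$ faulty queries, whereas the first takes $\Omega(n)$ at any constant failure rate [5].

## VII. Testing Projective Measurements

We use Wang's metric [1],
$$\Delta^2(M,N)=1-\frac1D\sum_j|\operatorname{tr}M_j^\dagger N_j| .$$
An $\epsilon$-tester must distinguish measurements that have a property from those at distance at least $\epsilon$ from it. All algorithms in this section succeed with probability at least $2/3$, and $k$ is fixed.

A projective measurement is *$p$-balanced* if $\operatorname{rank}M_j\ge pD$ for all $j$. For such a measurement, $O(1/p)$ queries on halves of $|\Phi\rangle$ yield all anchors with probability $0.99$.

We need two results of [2]. Let a unitary $U$ prepare a state whose component in a known subspace has norm $a$. With $O(1/\epsilon)$ controlled uses of $U$ and $U^\dagger$, one can estimate $a$ within $\epsilon$ with probability $0.8$. At the same cost, if $a\ge\epsilon$, one can prepare the normalized component with probability $0.9$, and success is heralded.

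**Theorem 5.** *The distance between two $p$-balanced projective measurements can be estimated within $\epsilon$ using*
$$O\big(\min\{\epsilon^{-2},\ p^{-1}+\epsilon^{-1}\log\log\epsilon^{-1}\}\big)$$
*queries. For $k=2$ and $p\le1/2$, $\Omega(\min\{\epsilon^{-2},\,p^{-1}+\epsilon^{-1}\})$ queries are necessary in the worst case over $D$.*

*Proof.* For projective measurements,
$$\Delta^2(M,N)=\sum_{i\ne j}\|(N_jM_i\otimes I)|\Phi\rangle\|^2 .$$
This is the probability that $M$ followed by $N$ gives two different outcomes. Its empirical frequency $\hat F$ in $m$ trials satisfies $\mathbb E(\sqrt{\hat F}-\Delta)^2\le1/m$, which gives the first term.

For the second term, collect anchors for both devices. Two coherent calls write $i$ and $j$ into registers, and $\Delta$ is the norm of the component with $i\ne j$. Now use amplitude estimation and Corollary 1.

For the lower bound, first take two qubit bases at distance $\Delta=3\epsilon$. Then $\|V_M-V_N\|=O(\epsilon)$, so distinguishing the pair $(M,N)$ from $(M,M)$ takes $\Omega(1/\epsilon)$ queries.

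Next let $D=\lfloor\min\{1/p,1/(4\epsilon^2)\}\rfloor$, $M_1=|a\rangle\langle a|$ and $N_1=|b\rangle\langle b|$. Draw $(a,b)$ uniformly subject to $a=b$, or uniformly subject to $a\ne b$. The distance is $0$ in the first case and $\sqrt{2/D}>2\epsilon$ in the second.

We argue as in [5]. Compare the purified run with $M_1=N_1=0$ and the branch of the true run in which outcome 1 never occurs. Let $\psi$ and $\psi'$ be their vectors before a query, and let $P$ be the projection for outcome 1 of that query. Then
$$\|(I-P)\psi'-\psi\|^2\le\|\psi'-\psi\|^2+\|P\psi\|^2 .$$
The last term has mean $1/D$ under both distributions. So after $T$ queries, both output distributions are within $O(\sqrt{T/D})$ of the same one. Hence $T=\Omega(D)$. The two lower bounds together give the claim. ∎

**Corollary 3.** *If no anchors are supplied, $\eta$-simulating $V_M$ for all two-outcome projective measurements takes $\Omega(1/\eta)$ queries in the worst case over $D$.*

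*Proof.* The construction before Corollary 2 needs no anchors. So $O(\sqrt D)$ uses of $V_M$ and $V_N$ decide whether $a=b$. Take $D$ to be a small constant times $\eta^{-2}$. Then $\eta$-simulations can replace these uses, and the total number of queries must be $\Omega(D)$. ∎

**Theorem 6.** *Suppose that $M$ is a $p$-balanced projective measurement on $n$ qudits. Permutation invariance can be $\epsilon$-tested with $O(p^{-1}+\epsilon^{-1}\log\log\epsilon^{-1})$ queries. The same holds for being a stabilizer measurement, for qubits and $k=2$. Being $\ell$-local can be $\epsilon$-tested with $O(p^{-1}+(\ell/\epsilon)\log\log(\ell/\epsilon))$ queries.*

*Proof.* By Corollary 1 it suffices to count coherent calls. We use two experiments from [1]. Each consists of one query on half of $|\Phi\rangle$ and known operations, so each can be run unitarily with one coherent call.

The first experiment never rejects a permutation-invariant measurement. It rejects an $\epsilon$-far one with probability at least $\epsilon^2$ [1, Sec. V, Lemma 4]. Amplifying rejection takes $O(1/\epsilon)$ calls.

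The second experiment samples a Pauli operator $\sigma$ with probability $D^{-2}\sum_j|\operatorname{tr}\sigma^\dagger M_j|^2$. If $M$ acts only on a set of $\ell$ qudits, every sample is supported in that set. If $M$ is $\epsilon$-far from $\ell$-local and $|S|\le\ell$, the support is not contained in $S$ with probability at least $\epsilon^2$ [1, Sec. IV, Lemma 3]. Start with $S=\varnothing$. Make $O(\ell)$ amplified attempts to find such a sample, and add its support to $S$ after each success. Reject if $|S|>\ell$. This takes $O(\ell/\epsilon)$ calls.

For a stabilizer measurement $\{(I\pm\sigma)/2\}$, the sample is $I$ or $\sigma$ with equal probability. So take $O(1)$ samples, and reject if all are $I$. Otherwise let $\sigma$ be a non-identity sample. Estimate the distance to $\{(I\pm\sigma)/2\}$ within $\epsilon/3$ by Theorem 5, and accept if the estimate is below $\epsilon/2$. ∎

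## VIII. Conclusion

One reusable state per outcome reduces the cost of making a projective measurement coherent from polynomial to doubly logarithmic in $1/\eta$. The optimal number of queries lies between $(k-1)(L-8)$ and $(k-1)L+6k$, where $L=\log\log(1/\eta)$. The cost becomes logarithmic for general measurements with anchors, and for two-outcome projective measurements whose outcome is withheld.

Several questions remain. First, our lower bounds concern a single simulation. We do not know whether the factor $\log\log q$ in Corollary 1 can be amortized away. This would close the gap in Theorem 5.

Second, our algorithms assume exact anchors, and the testers assume exact projectivity. It would be useful to know the best attainable error when these hold only approximately.

Third, we have treated withheld outcomes only for $k=2$. The cost for larger $k$ is open.

## Appendix A: Proof of Lemma 3

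Write $s'_x=\sqrt{1-c_x'^2}$. If $s_x\ge1/\sqrt2$, then $c'_x=0$. Otherwise $s_x'^2\ge1-(c_x-s_x)^2=2c_xs_x\ge s_x$. So always $s'_x\ge\sqrt{s_x}$, and we obtain:

(∗) A label with $s_x\ge s$, where $s\le1/2$, is updated at most $\log\log(1/s)+3$ more times.

The second term in (2) lets us save one label. The vector $|\bot\rangle-|b_x\rangle$ is parallel to $|\bot\rangle-\sum_{y\ne x}(c_y/s_y)|y\rangle$. Hence
$$\sigma_x^{-2}=1+\sum_{y\ne x}c_y^2/s_y^2\le\sum_{y\ne x}s_y^{-2}.$$
Also $s_x'^2\ge1-(1+\sigma_x)^{-2}\ge\sigma_x/2$. With $C=2\sqrt k$, these estimates give
$$Cs'_x\ge\sqrt{C\max\{s_x,\ \min_{y\ne x}s_y\}} . \tag{7}$$
Put $b=\log\log C$, so that $0<b\le k$. If $L\le b$, then (∗) bounds the length by $k(L+3)\le(k-1)L+4k$.

Suppose $L>b$. Let $n_x$ be the least integer $n\ge0$ with $Cs_x\ge C^{-2^n}$. Initially $n_x\le L-b+1$. By (7), updating $x$ replaces $n_x$ by at most $\max\{\min\{n_x,H\}-1,\,0\}$, where $H=\max_{y\ne x}n_y$.

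Consider the nonnegative potential
$$\sum_yn_y-\max_yn_y=\sum_{y\ne x}n_y-H+\min\{n_x,H\}.$$
It never increases. An update with $n_x\ge1$ and $H\ge1$ lowers it by at least one. An update with $n_x\ge1$ and $H=0$ makes all the $n_y$ zero, so it occurs at most once. Hence at most $(k-1)(L-b+1)+1$ updates have $n_x\ge1$.

A label with $n_x=0$ has $s_x\ge C^{-2}$, so by (∗) it is updated at most $b+4$ more times. The total is at most $(k-1)L+b+5k\le(k-1)L+6k$. ∎

## Appendix B: Proof of Lemma 5

We combine an information–disturbance argument [16] with the hybrid argument [17]. For a device $M$, let $\Gamma^M$ be the isometry of the purified algorithm. Here each query is represented by $V_M$, which writes into a transcript register that is discarded at the end.

Apply the algorithm to $|\chi\rangle=(|u_1\rangle|0\rangle+|z\rangle|1\rangle)/\sqrt2$, where the last qubit is a reference. The output has weight at least $1-\eta$ on $V_M|\chi\rangle$. So there is a unit vector $|g^M\rangle$ on the discarded registers with $\|\Gamma^M|\chi\rangle-V_M|\chi\rangle|g^M\rangle\|^2\le2\eta$. Therefore
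$$\big\|\Gamma^M|\psi\rangle-V_M|\psi\rangle|g^M\rangle\big\|\le2\sqrt\eta\qquad\text{for }|\psi\rangle\in\{|u_1\rangle,|z\rangle\}. \tag{8}$$

In the run with device $M^\circ$ and input $|u_1\rangle$, the query register has weight at most $T/(D-k)$ on some $|z\rangle$, summed over the $T$ queries. Choose this $z$, and let $M=M^{x,\theta}$. For every vector $\psi$ we have $\|(V_M-V_{M^\circ})\psi\|\le2\|Z\psi\|$. Replacing the queries one at a time and using the Cauchy–Schwarz inequality gives
$$\big\|(\Gamma^M-\Gamma^{M^\circ})|u_1\rangle\big\|\le2T/\sqrt{D-k}\le\sqrt\eta .$$
Since $V_M|u_1\rangle=V_{M^\circ}|u_1\rangle$, Eq. (8) for the two devices yields $\||g^M\rangle-|g^{M^\circ}\rangle\|\le5\sqrt\eta$. By (8) again, $\Gamma^M|z\rangle$ is within $7\sqrt\eta$ of $V_M|z\rangle|g^{M^\circ}\rangle$.

Let $\mu$ be the distribution of the transcript in $|g^{M^\circ}\rangle$. Unit vectors at distance $7\sqrt\eta$ give distributions at $\ell_1$-distance at most $14\sqrt\eta$. ∎

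## Appendix C: Proof of Lemma 6

For a transcript $t$, let $\varphi_t$ be the unnormalized vector of the null run, and let $\nu(t)=\|\varphi_t\|^2$. Let $\psi_t$ be the corresponding vector for the device $M^{x,\theta}$. We also write $\mu$ for the marginals of $\mu$ on prefixes.

**(a)** Say that $t\in[k]^{n+m}$ *avoids* $x$ if $x$ is not among its last $m$ entries. Consider the map that runs $m$ more queries and keeps only such transcripts. It is completely positive and does not increase trace. It is the same for the null run and for every $M^{x,\theta}$, because $M_j^{x,\theta}=\Pi_j$ for $j\ne x$. With Lemma 5, this gives
$$\sum_{t\text{ avoids }x}|\mu(t)-\nu(t)|\le\|\rho_n^x-\omega_n\|_1+\lambda .$$
Every $t$ avoids at least $k-m$ labels. Averaging over $x$ gives $\frac{k-m}k\|\mu-\nu\|_1\le\tau_n+\lambda$. Finally, $\kappa_{n+m}\le\|\mu-\nu\|_1$.

**(b)** The vector $\psi_t$ is a polynomial in $e^{i\theta}$ with constant term $\varphi_t$. Averaging over $\theta$ removes the cross terms between different degrees. So $\rho^x_n-\omega_n$ is positive semidefinite, and its trace is $\kappa_n$.

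**(c)** For $t\in[k]^n$ write $\psi_t=\varphi_t+e_t$ with $e_t=\sum_{i=1}^ne^i_t$. The term $e^i_t$ uses the null run for the first $i-1$ queries, the operator $\delta_{t_ix}Z$ for query $i$, and the true device afterwards. Thus $e^i_t=0$ unless $t_i=x$. By completeness of the later queries, $\sum_t\|e^i_t\|^2=\kappa_i-\kappa_{i-1}$. The Cauchy–Schwarz inequality gives
$$\alpha_x:=\sum_t\|\varphi_t\|\,\|e_t\|\le\sum_{i=1}^n\sqrt{\nu(t_i=x)}\,\sqrt{\kappa_i-\kappa_{i-1}} .$$
Expanding $\sum_t\|\psi_t\|^2=1$ shows that $\sum_t\|e_t\|^2\le\kappa_n+2\alpha_x$. Hence
$$\|\rho^x_n-\omega_n\|_1\le2\alpha_x+\sum_t\|e_t\|^2\le\kappa_n+4\alpha_x .$$
Now average over $x$, using $\frac1k\sum_x\sqrt{\nu(t_i=x)}\le k^{-1/2}$.

**(d)** Finishing the algorithm and reading its output label defines a POVM $\{F_x\}$ with $\operatorname{tr}F_x\rho^x_T\ge1-\eta$. Since $\sum_x\operatorname{tr}F_x\omega_T\le1$, we get $\tau_T\ge1-\eta-1/k\ge1/4$. ∎

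## Appendix D: Proof of Lemma 7

We have $g_+^2+g_-^2=2v^2+4w^2$ and $g_+g_-=v^2<1$. Write $1-v^2=(1-g)P$, where $P=1+g+\frac34g^2+\frac14g^3$. Then
$$(1-g_+^2)(1-g_-^2)=(1-v^2)^2-4w^2=(1-g)^2(P^2-g^2)>0 .$$
So both singular values are less than 1. Moreover,
$$\frac{h(g_+)+h(g_-)}2=\frac{v^2(1-v^2)+2w^2}{(1-v^2)^2-4w^2}=h(g)\,\frac{(1+g)^3P+2(1-g^2)}{4(P^2-g^2)} .$$
The last fraction is at most $3/4$ exactly when $P\,(3P-(1+g)^3)\ge2+g^2$. We have $P\ge1+g+g^3$ and $3P-(1+g)^3=2-\frac34g^2-\frac14g^3\ge2-g^2$. Finally,
$$(1+g+g^3)(2-g^2)-(2+g^2)=2g(1-g)+g^3(1-g^2)\ge0 .\qquad∎$$

## References

[1] G. Wang, *Property testing of quantum measurements*, arXiv:1205.0828.

[2] G. Brassard, P. Høyer, M. Mosca and A. Tapp, *Quantum amplitude amplification and estimation*, arXiv:quant-ph/0005055.

[3] P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger and M. A. Kasevich, *Interaction-free measurement*, Phys. Rev. Lett. **74**, 4763 (1995).

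[4] C. Y.-Y. Lin and H.-H. Lin, *Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester*, arXiv:1410.0932.

[5] O. Regev and L. Schiff, *Impossibility of a quantum speed-up with a faulty oracle*, ICALP 2008, arXiv:1202.1027.

[6] D. R. Lolck, L. Mančinska and M. Paraashar, *Quantum advantage with faulty oracle*, arXiv:2411.04931.

[7] R. Shen and S. Choi, *Oracle distillation*, arXiv:2609.31596.

[8] F. Girardi, F. A. Mele, H. Zhao, M. Fanizza and L. Lami, *Random Stinespring superchannel: converting channel queries into dilation isometry queries*, arXiv:2512.20599.

[9] S. Yoshida, R. Niwa, T. Utsumi, R. Takagi and M. Murao, *Random dilation superchannel*, arXiv:2512.21260.

[10] E. Goldin, *On random purifications of isometries and channels*, arXiv:2611.04573.

[11] Z. Liu, Q. Ye, Z. Cai and J. Eisert, *Exponential speedup in measurement property learning with post-measurement states*, arXiv:2602.22126.

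[12] C. Eid and M. T. Quintino, *Post-measurement states are (very) useful for measurement discrimination*, arXiv:2602.12258.

[13] A. Yu. Kitaev, *Quantum measurements and the Abelian stabilizer problem*, arXiv:quant-ph/9511026.

[14] H. Barnum, M. Saks and M. Szegedy, *Quantum query complexity and semi-definite programming*, CCC 2003.

[15] A. Belovs and D. Yolcu, *One-way ticket to Las Vegas and the quantum adversary*, arXiv:2301.02003.

[16] D. Kretschmann, D. Schlingemann and R. F. Werner, *The information-disturbance tradeoff and the continuity of Stinespring's representation*, arXiv:quant-ph/0605009.

[17] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, *Strengths and weaknesses of quantum computing*, arXiv:quant-ph/9701001.
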